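# ON THE LIMITS OF WEIGHTED CONTRACTIONS WITH UNBOUNDED RETURNS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Weighted contraction arguments need the Lipschitz constant of the aggregator to offset the growth of returns. Both numbers change when utility is rescaled. We consider the AK model with nonnegative, strictly increasing, concave aggregators under which delay is costly. We compute the infimum of the contraction moduli of the recursion operator over all utility scales, weights and numbers of stages. The one-stage conditions of Durán (1997) approach this infimum in a concave scale. For subadditive or homogeneous aggregators they then cover every model with geometric truncation errors, but in general they do not. Given $0<\beta<1$ and $A_0>1/\beta$, we construct a concave aggregator with Lipschitz constant $\beta$ for which value iteration converges geometrically at every growth factor $A>1$. Yet for $A\ge A_0$ no iterate of its recursion operator is a weighted contraction in any scale. The threshold $1/\beta$ cannot be lowered.

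**Keywords:** Dynamic Programming, Recursive Preferences, Unbounded Returns, Weighted Norms, Utility Scales.

**JEL classification:** C61, D90

## 1. Introduction

When returns are unbounded, the contraction argument can often be saved by measuring functions against a weight. Boyd (1990) does this for the recursion operator, which defines utility from an aggregator. Durán (1997) carries the argument over to the maximizing operator, in one stage or in several, provided that the Lipschitz constant of the aggregator outweighs the feasible growth of returns. He notes that this condition is necessary in the AK model with additive isoelastic utility. He also notes that the biconvergence approach of Streufert (1990) goes beyond Lipschitz discounting, at the price of the error bounds. This leaves open how much is lost by insisting on a weighted contraction when the weight, the number of stages and the units of utility are all chosen as well as possible.

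We answer this question for the AK technology and concave aggregators, under assumptions (A1) and (A2) below. We give a lower bound to the modulus that holds for all these choices, and we show that Durán's conditions come arbitrarily close to it after a change of scale. We then construct a model that has a unique solution to the Bellman equation among continuous functions of linear growth, obeys the principle of optimality and has geometric error bounds, but in which no choice meets those conditions.

The remainder of this section explains the ideas. Section 2 sets up the model, section 3 computes the least modulus and section 4 contains the example. Section 5 compares the results with earlier work and states their limits.

### 1.1. The choice of a scale

Suppose that the aggregator has Lipschitz constant $\delta$ and that returns can grow by a factor $G$ per period. Durán's argument needs $\delta G<1$. Neither number is a property of preferences, since any increasing transformation $h$ of utility represents the same ordering and leads to the same optimal plans.

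Changing the scale may help a great deal. For the aggregator $a^\theta+\beta\log(1+\lambda)$ and growth factor $A$, the condition reads $\beta A^\theta<1$ in the given units. We shall see that in other units it holds for every $A$. There is a trade-off, however: a scale that flattens high utilities slows the growth of returns, but may raise the Lipschitz constant. We resolve the trade-off by finding, for each $\delta$ and up to a logarithmic factor, the slowest growing scale with Lipschitz constant $\delta$.

### 1.2. Plans that cannot be afforded

A geometric error bound says that affordable consumption at date $N$ has an exponentially small effect on today's utility, whatever affordable consumption precedes it. We find that a good scale exists exactly when the effect, measured within a fixed range of utilities, is exponentially small after *any* preceding consumption, affordable or not. A Lipschitz constant takes no account of the budget constraint.

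For subadditive or homogeneous aggregators, geometric error bounds imply the stronger property. In our example they do not. There the consumer is patient when present consumption is large enough compared with future utility. She could postpone a large reward for a long time at little loss, but only along plans that she cannot afford.

## 2. Scales and rates of discount

### 2.1. Description of the model

Fix $A>1$. From a stock $x\ge0$ the planner chooses next period's stock $y\in[0,Ax]$ and consumption $a\in[0,Ax-y]$. A plan $\mathbf a=(a_t)_{t\ge0}$ is feasible from $x$, written $\mathbf a\in\Sigma(x)$, if and only if $\sum_tA^{-t-1}a_t\le x$. Let $\Sigma$ be the union of the sets $\Sigma(x)$ and let $\sigma$ be the shift.

The aggregator is a function $W:\mathbb R_+^2\to\mathbb R_+$. Write $u(a)=W(a,0)$ for the one-stage return and $g(\lambda)=W(0,\lambda)$ for the utility of $\lambda$ delayed by one period. Throughout the paper we assume:

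**(A1)** $W$ is continuous and strictly increasing in each argument, and $g(\lambda)<\lambda$ for $\lambda>0$.

**(A2)** $u$ is concave, and $W(a,\cdot)$ is concave for every $a$.

It follows that $W(0,0)=0$, that the iterates $g^N(\lambda)$ tend to zero, and that $u(A^t)\le u(1)A^t$ for $t\ge0$.

A *word* is a finite sequence $w=(a_0,\dots,a_{N-1})$ of nonnegative numbers. Its length is $|w|=N$, and we put
$$W_w(\lambda)=W(a_0,W(a_1,\dots,W(a_{N-1},\lambda)\dots)).$$
The empty word gives the identity. Every $W_w$ is continuous, strictly increasing and concave.

The recursion operator and the maximizing operator are
$$RV(\mathbf a)=W(a_0,V(\sigma\mathbf a)),\qquad Tf(x)=\sup_{a,y\ge0,\ a+y\le Ax}W(a,f(y)).$$
Total return is the increasing limit $U=\lim_NR^N0$, and the value function is $v(x)=\sup_{\Sigma(x)}U$. For a positive weight $\psi$ we write $\|f\|_\psi=\sup|f|/\psi$.

A *scale* is a continuous, strictly increasing $h:\mathbb R_+\to\mathbb R_+$ with $h(0)=0$. In this scale the aggregator becomes $W^h(a,\lambda)=h(W(a,h^{-1}(\lambda)))$, with recursion operator $R_h$ and one-stage return $h\circ u$. The Lipschitz constant of a word and the growth factor of returns are
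$$\ell_h(w)=\sup_{\lambda<\mu}\frac{h(W_w(\mu))-h(W_w(\lambda))}{h(\mu)-h(\lambda)}\in(0,\infty],\qquad G_h=\limsup_{t\to\infty}h(u(A^t))^{1/t}\in[1,\infty].$$

### 2.2. Discounting in a scale

Let $0<\alpha<1$. In the scale $h$, Durán's conditions (B1) and (B2) with modulus $\alpha$ read as follows.

**(B)** There are $\delta>0$ and continuous positive functions $\varphi,\psi$ such that $\ell_h(a)\le\delta$ for every action $a$, the ratio $(h\circ u)/\varphi$ is bounded, and
$$\varphi(a)\le\psi(x),\qquad\delta\psi(y)\le\alpha\psi(x)\qquad\text{whenever }a,y\le Ax.$$

Under (B), his proposition 3.2 makes the rescaled maximizing operator a contraction of modulus $\alpha$ in the $\psi$-norm. (If $h$ is bounded, $W^h$ is first extended by continuity to the closure of its range.) The operator $R_h$ is also a contraction of modulus $\alpha$, for the weight $\Psi(\mathbf a)=\psi(\sum_tA^{-t-1}a_t)$.

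Our lower bounds are proved for a weaker requirement, which we call discounting at rate $\alpha$.

**(D)** There is $M\ge1$ such that, for every $\mathbf a\in\Sigma$, cut into consecutive words $w_0,w_1,\dots$ of length $M$,
$$\sup_k\ \alpha^{-kM}\,\ell_h(w_0)\cdots\ell_h(w_{k-1})\,h(u(a_{kM}))<\infty .$$

Iterating the inequality on $\psi$ shows that (B) implies (D). So do Durán's $M$-stage conditions (C1) and (C2), with $M$-stage modulus $\alpha^M$.

In fact (D) holds whenever $R_h^M$ is a contraction of modulus $\alpha^M$ of the space of $\Psi$-bounded functions with values in the range of $h$, for any weight $\Psi:\Sigma\to(0,\infty)$. To see this, fix $\mathbf a$, put $\chi=\min\{\Psi/\Psi(\sigma^M\mathbf a),1\}$, and take $\lambda,\mu$ in the range of $h$. The functions $\lambda\chi$ and $\mu\chi$ are at distance $|\lambda-\mu|/\Psi(\sigma^M\mathbf a)$. Comparing their images at $\mathbf a$ gives
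$$\ell_h(w_0)\,\Psi(\sigma^M\mathbf a)\le\alpha^M\Psi(\mathbf a).$$
Since $h(u(a_0))\le R_h^M0(\mathbf a)\le C\Psi(\mathbf a)$ for a constant $C$, iteration yields (D). The test functions are continuous when $\Psi$ is, so restricting the space to continuous functions changes nothing.

**Proposition 2.1.** *Let $h$ be a scale.*

*(a) If (D) holds with rate $\alpha$ and $M$ stages, then $G_h<\infty$ and $\ell_h(w)\le(\alpha/G_h)^M$ for every word of length $M$.*

*(b) If $\ell_h(a)\le\delta$ for all $a$ and $\delta G_h<\alpha<1$, then (B) holds with modulus $\alpha$.*

**Proof.** (a) Since $h\circ u$ is increasing, $\limsup_kh(u(cA^{kM}))^{1/kM}=G_h$ for every $c>0$. Suppose that $\ell_h(w)G_h^M>\alpha^M$ for some word $w$ of length $M$. Consider the plan that repeats $w$, except that in blocks $k_1<k_2<\cdots$ the first action is replaced by $2^{-j}A^{k_jM}$. It belongs to $\Sigma$ whatever the $k_j$ are.

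Once $k_1,\dots,k_{j-1}$ are fixed, the term of index $k=k_j$ in (D) is at least a positive constant times
$$\alpha^{-kM}\ell_h(w)^{k-k_{j-1}-1}\,h(u(2^{-j}A^{kM})),$$
where $k_0=-1$. This is unbounded in $k$. We may therefore choose $k_j$ so that the term exceeds $j$, which contradicts (D). Hence $\ell_h(w)G_h^M\le\alpha^M$, and $G_h$ is finite because $\ell_h(w)>0$.

(b) Put $\varphi=1+h\circ u$, $\varsigma=\delta/\alpha$ and $\psi(x)=\sum_{t\ge0}\varsigma^t\varphi(A^{t+1}x)$. As $\varsigma G_h<1$, the series converges uniformly on bounded sets. Thus $\psi$ is continuous and increasing, $\psi(x)\ge\varphi(Ax)$, and $\varsigma\psi(Ax)\le\psi(x)$. Q.E.D.

## 3. The least modulus

### 3.1. The slowest growing scale

We measure the largest effect that a utility $\lambda$ at date $N$ can have on present utility within the range $[0,1]$:
$$E_N(\lambda)=\sup_{|w|=N}\big[\min\{W_w(\lambda),1\}-\min\{W_w(0),1\}\big].$$
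No budget constraint is imposed on $w$. For $0<\delta<1$ let
$$H_\delta(\lambda)=\sup_{N\ge0}\delta^{-N}E_N(\lambda).$$

The bracket is nondecreasing and concave in $\lambda$ and vanishes at zero. Hence $H_\delta$ is nondecreasing and $H_\delta(\lambda)/\lambda$ is nonincreasing. In particular, $H_\delta$ is finite everywhere if it is finite at one positive point.

Let $b=g(2)-g(1)\in(0,1)$. By concavity, the slope of $g$ on $[0,1]$ is at least $b$. Placing a zero at the beginning of a word, or at its end, gives
$$bE_N(\lambda)\le E_{N+1}(\lambda),\qquad E_N(g(\lambda))\le E_{N+1}(\lambda).\tag{3.1}$$
The first inequality also uses $g(1)<1$.

**Proposition 3.1.** *Let $0<\delta<1$.*

*(a) If a scale $h$ satisfies $\ell_h(w)\le\delta^M$ for all words of some length $M\ge1$, then $h\ge cH_\delta$ for some $c>0$.*

*(b) If $H_\delta(1)<\infty$, there are a concave scale $h$ and a constant $C$ such that $\ell_h(a)\le\delta$ for all $a$ and $h(\lambda)\le C(1+\log\lambda)H_\delta(\lambda)$ for $\lambda\ge1$.*

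**Proof.** (a) We first bound the slope of $h$ on $[0,1]$ from below. Choose a positive multiple $r$ of $M$ with $g^r(1)<u(1)$, and let $J=[g^r(1),u(1)]$. For $a\in[0,1]$ let $F_a$ be the $r$-th iterate of $W(a,\cdot)$. The number $\eta=\min_a[F_a(2)-F_a(1)]$ is positive. By concavity it is a lower bound to the slope of every $F_a$ on $[0,1]$.

Fix $0\le\lambda<\mu\le1$. Since $F_0(\lambda)\le g^r(1)$ and $F_1(\lambda)\ge u(1)$, every $z\in J$ equals $F_a(\lambda)$ for some $a$. Therefore
$$h(z+\eta(\mu-\lambda))-h(z)\le h(F_a(\mu))-h(F_a(\lambda))\le h(\mu)-h(\lambda).$$
At most $(1+|J|/\eta)/(\mu-\lambda)$ intervals $[z,z+\eta(\mu-\lambda)]$ with $z\in J$ are needed to cover $J$. Adding up gives $h(\mu)-h(\lambda)\ge c_0(\mu-\lambda)$, with $c_0>0$ independent of $\lambda$ and $\mu$.

If $N$ is a multiple of $M$, it follows that for all $\lambda\ge0$
$$c_0E_N(\lambda)\le\sup_{|w|=N}\big[h(W_w(\lambda))-h(W_w(0))\big]\le\delta^Nh(\lambda).$$
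For other $N$, pass to the next multiple of $M$ by (3.1). The claim holds with $c=b^Mc_0$.

(b) Let primes denote right derivatives with respect to utility. For $\lambda>0$ define
$$m(\lambda)=\sup\{\delta^{-|w|}W_w'(\lambda):\ w\text{ is a word with }W_w(\lambda)\le1\}.$$
This function is positive because $g^N(\lambda)\to0$. It is nonincreasing because each $W_w$ is increasing and concave. Concavity also gives $\lambda W_w'(\lambda)\le W_w(\lambda)-W_w(0)$, so $m(\lambda)\le H_\delta(\lambda)/\lambda$.

For $\lambda\le1$, (3.1) yields $H_\delta(b\lambda)\le H_\delta(g(\lambda))\le\delta H_\delta(\lambda)$. Hence $H_\delta(b^j)\le\delta^jH_\delta(1)$ and
$$\int_0^1m\le\frac{\log(1/b)}{1-\delta}H_\delta(1).$$
So $h(\lambda)=\int_0^\lambda m$ is a concave scale. For $\lambda\ge1$ we have $h(\lambda)\le h(1)+H_\delta(\lambda)\log\lambda$, which gives the stated bound.

Finally, if $w$ is admissible in the definition of $m(W(a,\lambda))$, then $w$ followed by $a$ is admissible in that of $m(\lambda)$. By the chain rule,
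$$m(W(a,\lambda))\,W'(a,\lambda)\le\delta\,m(\lambda).$$
The function $W(a,\cdot)$ is increasing and absolutely continuous on compact intervals. Integrating and changing variables gives $\ell_h(a)\le\delta$. Q.E.D.

### 3.2. A lower bound and its converse

Define
$$\alpha_*=\inf_{0<\delta<1}\ \delta\,\limsup_{t\to\infty}H_\delta(u(A^t))^{1/t}.$$

**Proposition 3.2.**

*(a) If some scale satisfies (D) with rate $\alpha<1$, then $\alpha\ge\alpha_*$.*

*(b) If $\alpha_*<\alpha<1$, then (B) holds with modulus $\alpha$ in some concave scale.*

*(c) $\alpha_*<1$ if and only if $\limsup_NE_N(u(A^N))^{1/N}<1$.*

**Proof.** (a) Put $\delta=\alpha/G_h<1$. Propositions 2.1(a) and 3.1(a) give $h\ge cH_\delta$. Hence $\alpha_*\le\delta G_h=\alpha$.

(b) Choose $\delta$ with $\delta\limsup_tH_\delta(u(A^t))^{1/t}<\alpha$, and take the scale of proposition 3.1(b). Since $u(A^t)\le u(1)A^t$, the logarithmic factor grows at most linearly in $t$. Thus $\delta G_h<\alpha$, and proposition 2.1(b) applies.

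(c) Write $\lambda_t=u(A^t)$. Necessity follows from $E_t(\lambda_t)\le\delta^tH_\delta(\lambda_t)$.

Conversely, suppose that $E_N(\lambda_N)\le C\delta^{2N}$ for all $N$, with $0<\delta<1$ and $C\ge1$. Choose $\eta\in(0,1)$ with $b^\eta\ge\delta$. We bound $\delta^{-N}E_N(\lambda_t)$ in three ranges.

- If $N\ge t$, then $E_N(\lambda_t)\le E_N(\lambda_N)$, so the term is at most $C$.
- If $(1-\eta)t\le N<t$, then (3.1) gives $E_N(\lambda_t)\le b^{-\eta t}E_t(\lambda_t)\le C\delta^t$, so the term is again at most $C$.
- If $N<(1-\eta)t$, then $E_N\le1$, so the term is at most $\delta^{-(1-\eta)t}$.

Hence $H_\delta(\lambda_t)\le C\delta^{-(1-\eta)t}$ and $\alpha_*\le\delta^\eta<1$. Q.E.D.

Thus, when $\alpha_*<1$, it is the infimum of the per-stage contraction moduli of the recursion operator over all scales, weights and numbers of stages. When $\alpha_*\ge1$ there is no such contraction. Once the scale is free, neither additional stages nor weights that depend on the whole plan improve on Durán's one-stage conditions.

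### 3.3. Subadditive and homogeneous aggregators

The counterpart of $E_N(u(A^N))$ on affordable plans is
$$\varepsilon_N=\sup_{\mathbf a\in\Sigma(1)}\big[R^{N+1}0(\mathbf a)-R^N0(\mathbf a)\big].$$
We say that *truncation errors are geometric* if $\limsup_N\varepsilon_N^{1/N}<1$.

Call $W$ *subadditive* if $W(a,\lambda)\le u(a)+g(\lambda)$. This holds, for instance, when more present consumption never raises the marginal value of future utility. Let $n(\lambda)$ be the least $n\ge0$ with $g^n(\lambda)\le1$, and put $\kappa=\limsup_tn(u(A^t))/t$.

**Proposition 3.3.**

*(a) Let $W$ be subadditive. If $g'(0)<1$ and $\kappa<1$, then $\alpha_*=g'(0)^{1-\kappa}$. Otherwise $\alpha_*\ge1$. Moreover, $\kappa<1$ whenever the value function is finite for some growth factor larger than $A$.*

*(b) Let $W$ be subadditive or homogeneous of degree one. If truncation errors are geometric, then $\alpha_*<1$.*

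**Proof.** (a) Concavity and subadditivity give
$$W(a,\lambda+d)-W(a,\lambda)\le W(a,d)-u(a)\le g(d).$$
By induction $W_w(\lambda)-W_w(0)\le g^{|w|}(\lambda)$, with equality for a word of zeros. Hence $E_N(\lambda)=\min\{g^N(\lambda),1\}$.

If $\delta<g'(0)$, then $H_\delta$ is infinite, because $g^{N+1}(\lambda)/g^N(\lambda)\to g'(0)$. If $g'(0)\le\delta<1$ and $\lambda\ge u(1)$, then $H_\delta(\lambda)$ lies between a positive constant times $\delta^{-n(\lambda)}$ and $\delta^{-n(\lambda)}$ itself. Therefore $\alpha_*=\inf\{\delta^{1-\kappa}:g'(0)\le\delta<1\}$, which is the first claim.

If the value is finite at a growth factor $A'>A$, then $g^t(u(A'^{\,t}))$ is bounded. So $n(u(A'^{\,t}))\le t+O(1)$, and $\kappa\le\log A/\log A'<1$.

(b) Consuming $A^N$ at date $N$ and nothing before is feasible from $1$, so $\varepsilon_N\ge g^N(u(A^N))$. In the subadditive case this is at least $E_N(u(A^N))$, and proposition 3.2(c) applies.

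In the homogeneous case the same inequality gives $q=g(1)A<1$. The plan with $a_0=A/2$, $a_N=A^{N+1}/2$ and no other consumption gives
$$\varepsilon_N\ge\tfrac A2\big[W(1,u(1)Aq^{N-1})-u(1)\big].$$
By monotonicity there are then $C,k>0$ with $W(1,\lambda)-u(1)\le C\lambda^k$ on $[0,1]$.

In the scale $h(\lambda)=\lambda^p$ we have $G_h=A^p$, and the slope of the aggregator is $(\lambda W'/W)(W/\lambda)^p$. This slope is homogeneous of degree zero. Its product with $A^p$ is $q^p<1$ for $a=0$. For $a=1$ the product is, by concavity, at most
$$\Phi_p(\lambda)=\Big(1-\frac{u(1)}{W(1,\lambda)}\Big)\Big(\frac{AW(1,\lambda)}{\lambda}\Big)^p .$$
Since $AW(1,\lambda)/\lambda\to q$, there is $\lambda_2$ such that $\Phi_p\le((1+q)/2)^p$ beyond $\lambda_2$. There is also $\lambda_1>0$ such that $\Phi_p\le1/2$ below $\lambda_1$ for all $p\le k/2$. On $[\lambda_1,\lambda_2]$ the first factor stays below a constant less than one, and the second tends uniformly to one as $p\to0$. So $G_h\sup_a\ell_h(a)<1$ for small $p>0$. Propositions 2.1(b) and 3.2(a) give $\alpha_*<1$. Q.E.D.

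For $W=a^\theta+\beta\lambda$ with $0<\theta\le1$ and $\beta A^\theta<1$, we find $\kappa=\theta\log A/\log(1/\beta)$ and $\alpha_*=\beta A^\theta$. This is the modulus in Durán's example, and no scale improves it. For $W=a^\theta+\beta\log(1+\lambda)$ with $0<\beta<1$, we find $\kappa=0$ and $\alpha_*=\beta$ for every $A$.

## 4. A concave model that no scale can discount

If $W$ has Lipschitz constant $\beta$ and $\beta A<1$, then (B) holds in the original scale, because $u(A^t)\le u(1)A^t$. We now show that for growth factors above $1/\beta$ the method may fail in every scale, although its conclusions remain true.

### 4.1. The aggregator

Fix $0<\beta<1$ and $A_0>1/\beta$. Choose $0<\theta<\nu<1$ with $\beta A_0^\theta>1$. Then choose $K\ge1$ and $L>K$ such that
$$\theta(K+1)<\nu K,\qquad(1-K/L)\,\theta\log A_0>\log(1/\beta).\tag{4.1}$$
With $s_k=k!$, define
$$P(a)=\sum_{k\ge1}\min\{e^{-s_k}a,\ e^{Ls_k}\},\qquad W(a,\lambda)=a^\theta+\beta\min\{\lambda,\ \lambda^\nu+P(a)\}.\tag{4.2}$$

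The function $P$ is finite, continuous, nondecreasing and concave, with $P(0)=0$. Hence $W$ is jointly concave and satisfies (A1) and (A2). Its Lipschitz constant in $\lambda$ is $\beta$. Here $u(a)=a^\theta$ and $g(\lambda)=\beta\min\{\lambda,\lambda^\nu\}$.

The consumer discounts future utility by $\beta$ up to a level that rises with $P(a)$, and more heavily beyond it. The aggregator does not depend on $A$.

### 4.2. Geometric convergence at every growth factor

**Proposition 4.1.** *Let $W$ be given by (4.2), let $A>1$ be arbitrary and let $\psi(x)=1+x$. There are $C$ and $\gamma<1$, depending on $A$, such that*
$$U(\mathbf a)-R^N0(\mathbf a)\le C\gamma^N\psi(x),\qquad\|T^Nf-v\|_\psi\le C(1+\|f\|_\psi)\gamma^N$$
*for all $N$, all $x\ge0$, all $\mathbf a\in\Sigma(x)$ and all nonnegative, continuous, $\psi$-bounded $f$. The value function is the only fixed point of $T$ among such $f$. A feasible plan is optimal if and only if $v(x_t)=W(a_t,v(x_{t+1}))$ for all $t$.*

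**Proof.** Constants $C_i$ may depend on $A$ and on the parameters of $W$, but on nothing else. We first show that if $w=(a_0,\dots,a_{N-1})$ is feasible from $x$ and ends with the stock $x_N$, then for every $B\ge0$
$$W_w(\lambda)-W_w(0)\le C_0(1+B)\gamma^N\psi(x)\qquad\text{whenever }0\le\lambda\le B\psi(x_N).\tag{4.3}$$

Let $d_t$ be the corresponding difference for the word $(a_t,\dots,a_{N-1})$, so that $d_N=\lambda\le BA^N\psi(x)$. By concavity, $d_t\le W(a_t,d_{t+1})-u(a_t)$. Choosing $C_1$ with $d^\nu\le A^{-2}d+C_1$ for all $d\ge0$, we obtain
$$d_t\le\beta d_{t+1},\qquad d_t\le A^{-2}d_{t+1}+C_1+P(a_t).\tag{4.4}$$

Put $c_1=\log(1/\beta)/(2L)$ and $c_2=\log A$. Call an integer $t\ge1$ *free* if no $s_k$ satisfies $c_1t<s_k<c_2t$. The $s_k$ are distinct integers, so for free $t$ and all $a\ge0$
$$P(a)\le\sum_{s_k\le c_1t}e^{Ls_k}+a\sum_{s_k\ge c_2t}e^{-s_k}\le2\beta^{-t/2}+2A^{-t}a .$$

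Suppose that $t\le N/2$ is free. Use the second inequality of (4.4) from date $t$ on, together with $a_j\le A^{j+1}x$:
$$d_t\le\sum_{j=t}^{N-1}A^{-2(j-t)}\big(C_1+2\beta^{-t/2}+2A^{j+1-t}x\big)+A^{-2(N-t)}BA^N\psi(x)\le C_2(1+B)\beta^{-t/2}\psi(x).$$
The first inequality of (4.4) then gives $d_0\le C_2(1+B)\beta^{t/2}\psi(x)$.

It remains to find a free date proportional to $N$. Fix a positive integer $q\ge c_2/c_1$ and let $\tau=\lfloor N/2q\rfloor$. The intervals $(c_1\tau,c_2\tau)$ and $(c_1q\tau,c_2q\tau)$ are disjoint. If neither $\tau$ nor $q\tau$ were free, two different terms $s_k$ larger than $c_1\tau$ would have a ratio less than $qc_2/c_1$. This is impossible for large $N$, because $s_{k+1}/s_k\to\infty$. So (4.3) holds for large $N$ with $\gamma=\beta^{1/4q}$. For the finitely many remaining $N$, use $d_0\le d_N$ and enlarge $C_0$.

Now apply (4.3) with $\lambda=u(a_N)\le A\psi(x_N)$ and sum over $N$. This shows that $U$ is finite and gives the first bound in the statement. By continuity of $W$ we have $U=RU$.

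Since $W$ is increasing, $T^Nf(x)$ is the maximum of $W_w(f(x_N))$ over the feasible $N$-stage paths from $x$. It is continuous in $x$ by the maximum theorem. Taking $f=0$ and using the first bound shows that $T^N0\to v$ geometrically in the $\psi$-norm. Thus $v$ is continuous and $\psi$-bounded. The Lipschitz property of $W$ lets us pass to the limit in $T(T^N0)=T^{N+1}0$, so $Tv=v$. Applying (4.3) with $\lambda=f(x_N)$ gives the second bound, and with it uniqueness.

If $v(x_t)=W(a_t,v(x_{t+1}))$ for all $t$, then $v(x_0)=W_w(v(x_N))$ for each initial word $w$ of length $N$. By (4.3) this tends to $U(\mathbf a)$, so the plan is optimal. Conversely, along an optimal plan
$$v(x_0)=W(a_0,U(\sigma\mathbf a))\le W(a_0,v(x_1))\le v(x_0).$$
Equality holds throughout, and strict monotonicity gives $U(\sigma\mathbf a)=v(x_1)$. Induction completes the proof. Q.E.D.

### 4.3. The failure of weighted contraction

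**Proposition 4.2.** *Let $W$ be given by (4.2) and let $A\ge A_0$. Then no scale satisfies (D) with a rate less than one. In particular, Durán's one-stage and $M$-stage conditions fail in every scale, and no iterate of $R_h$ is a contraction in a weighted supremum norm.*

**Proof.** Let $s=s_k$ be large. Put $y_j=\beta^je^{Ls}$ and $n=\lfloor(L-K)s/\log(1/\beta)\rfloor$, so that $y_n\ge e^{Ks}$. Consider the word
$$w=(e^sy_{n-1},\dots,e^sy_1,e^sy_0).$$

The $k$-th term of $P$ shows that $P(e^sy_j)\ge y_j$. Hence $W(e^sy_j,y_j)\ge\beta y_j=y_{j+1}$, and
$$W_w(y_0)\ge y_n.$$
On the other hand, $W(a,\lambda)\le a^\theta+\beta\lambda$ and $e^s\le y_n^{1/K}$, so
$$W_w(0)\le\sum_{i=1}^n\beta^{i-1}(e^s\beta^{-i}y_n)^\theta\le\frac{\beta^{-\theta}}{1-\beta^{1-\theta}}\;y_n^{\theta(K+1)/K}.$$
By the first inequality in (4.1), this is at most $\beta y_n^\nu=g(y_n)$ when $s$ is large.

Let $r\ge1$ be the least integer with $z=g^r(y_n)\le1$. Then $z>g(1)=\beta$. Let $w'$ consist of $r$ zeros followed by $w$. We have $W_{w'}(y_0)\ge z$ and $W_{w'}(0)\le g(z)=\beta z$. Therefore $E_{n+r}(e^{Ls})\ge\beta(1-\beta)$, and for every $\delta\in(0,1)$
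$$H_\delta(e^{Ls})\ge\beta(1-\beta)\,\delta^{-n}.$$

At the date $t=\lceil Ls/(\theta\log A)\rceil$ we have $u(A^t)\ge e^{Ls}$. As $k\to\infty$,
$$\frac nt\to\rho=\frac{(1-K/L)\,\theta\log A}{\log(1/\beta)},$$
and $\rho>1$ by (4.1). Consequently
$$\delta\limsup_{t\to\infty}H_\delta(u(A^t))^{1/t}\ge\delta^{1-\rho}>1\qquad\text{for every }\delta\in(0,1).\tag{4.5}$$
Thus $\alpha_*\ge1$, and proposition 3.2(a) applies. Q.E.D.

The word $w'$ explains why the two propositions are compatible. It calls for consumption of at least $e^{(K+1)s}$ at date $r=O(\log s)$. No fixed initial stock can pay for this as $s$ grows, so it does not affect convergence from that stock. But each such word is affordable from some stock, so every Lipschitz scale has to accommodate it.

## 5. Some comments

### 5.1. Long run discounting and local contractions

Several later methods relax the conditions of Boyd and Durán. The local contractions of Rincón-Zapatero and Rodríguez-Palmero (2007) and Martins-da-Rocha and Vailakis (2010) work on increasing families of compact sets, and use the sum of $\delta^t$ times the largest return available at date $t$. In our example with $A\ge A_0$, (4.5) and proposition 3.1(a) show that the terms of this sum are unbounded in every scale with Lipschitz constant $\delta<1$.

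Peng, Stachurski and Yeh (2026) allow discounting to depend on states and actions. They bound all policy operators by one order preserving, homogeneous operator of spectral radius less than one, and treat unbounded returns by a weight $\psi$. Suppose that this condition holds in a scale $h$ on all $\psi$-bounded Borel functions with values in the range of $h$. Testing it on functions that differ at a single state, and iterating, gives
$$\ell_h(a_0)\cdots\ell_h(a_{N-1})\psi(x_N)\le C\alpha^N\psi(x_0)$$
for some $\alpha<1$ along feasible paths. This implies (D), so propositions 3.2(a) and 4.2 apply to that condition as well.

The same authors, for finite additive models with positive rewards, and Toda (2024), for a savings problem, prove that their discount conditions are necessary or nearly so. In those results the scale is fixed and the condition fails because the value is infinite. Peng, Stachurski and Yang (2026) give an undiscounted stopping problem that is not eventually contracting in any norm equivalent to the supremum norm, again in a fixed scale. In our example the aggregator is strictly discounted, the value is finite, convergence is geometric, and the obstruction holds in all scales.

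### 5.2. Changes of scale

The idea of choosing a scale in which postponement does not increase utility differences is due to Koopmans, Diamond and Williamson (1964), who assume that best and worst plans exist. The covering step in proposition 3.1(a) is in the spirit of their construction. Banakh et al. (2015) study changes of metric that make a finite family of maps contracting. Taking a supremum over discounted compositions, as in the definition of $m$, goes back to Rota and Strang (1960). Marinacci and Montrucchio (2010) exploit concavity of the aggregator through the Thompson metric. To our knowledge, these works do not address how fast a Lipschitz scale must grow, which is the question that matters when returns are unbounded.

### 5.3. Biconvergence and the scope of the results

Streufert's (1990) approach needs no Lipschitz constant, and Durán regards error bounds as the advantage of having one. For subadditive and homogeneous aggregators, proposition 3.3 supports this view: geometric errors imply his conditions in some scale. Section 4 shows that the implication fails for general concave aggregators.

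Our lower bounds concern the recursion operator and conditions imposed on all feasible plans. We do not claim that the maximizing operator of the example fails to be a contraction in every weighted norm, since an argument that discards dominated actions is not subject to (D). Nor do we treat aggregators that are unbounded from below or not concave in future utility.
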